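# A Task-Conditioned Meta-learner Needs d Training Tasks, a Fixed One Needs d³

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta learning can fix one hyper-parameter for all future tasks, or it can learn to predict the hyper-parameter from each task's support set. The usual argument for the second option is that tasks differ. We show that it also has a statistical advantage, which persists when one hyper-parameter is optimal for every task, and we determine its size. Consider few-shot classification with a representation of width $d$, linear classifiers, and an arbitrary environment of tasks that share an input distribution. Given enough examples per training task, and up to logarithmic factors, excess risk $\epsilon$ takes $d^3/\epsilon^2$ training tasks if one representation must be selected. It takes $d/\epsilon^2$ tasks if the selection is conditioned on the new task. Both numbers are necessary and sufficient, and the lower bounds already hold for the class of all linear representations. In the worst case, a library of $K$ fixed representations saves only a factor $\log K$ until $\log K$ is about $d$, where the number of tasks drops from $d^2$ to $d$. The conditioned rate comes from a new entropic meta-regularizer, which applies to every class of binary learners and needs no task diversity.

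## 1. Introduction

A meta learning system is trained on a number of tasks and must then learn a new task from a few examples. Collecting more examples of an existing task is often much easier than collecting new tasks. We therefore ask how many tasks are needed, and how the answer depends on the form in which knowledge is transferred.

### 1.1 Background

Shu, Meng and Xu (2023) argue that meta learning should produce a function from tasks to hyper-parameters, rather than a fixed hyper-parameter. In their applications, the meta-learner $h\in\mathcal H$ is a feature extractor, and each task fits a linear learner $f\in\mathcal F$ on top of it. With $T$ training tasks, $n$ query examples and $m$ support examples per task, their transfer bound has leading terms
$$\sqrt{C(\mathcal H)/(nT)}+\sqrt{C(\mathcal F)/m},$$
where $C(\cdot)$ measures the complexity of a class.

This leaves two questions. First, the bound relies on a task diversity assumption, which postulates that success on the training tasks carries over to new ones. It does not say how many tasks this requires. Second, the case for conditioning rests on heterogeneous environments. It does not say whether conditioning helps when the goal is only to match the best fixed meta-learner.

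### 1.2 Our Contributions

(1) We give a task-conditioned method whose transfer risk is bounded by the usual multi-task term plus a term that counts the prediction matrices of $\mathcal F$ (Theorems 1 and 2). It assumes neither task diversity nor realizability.

(2) For linear learners on $d$ features, we prove that a conditioned meta-learner needs $\tilde\Theta(d/\epsilon^2)$ tasks and a fixed one needs $\tilde\Theta(d^3/\epsilon^2)$ (Theorem 3). In particular, selecting a linear representation with $O(d^2)$ parameters can require nearly $d^3$ tasks, even if every training task is known exactly.

(3) We determine, up to logarithms, the value of limited conditioning, in which the new task picks from a library of $K$ meta-learners (Theorem 3(c)).

(4) For general learners, we show that the conditioned task complexity is characterized by the dual VC dimension, and that a fixed meta-learner can need exponentially more tasks (Theorem 4 and Proposition 5).

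Section 2 sets up the problem, Section 3 gives the general theory, and Section 4 reviews earlier work. Sections 5 and 6 treat linear and general learners. All proofs are in the appendices.

## 2. Fixed and Task-Conditioned Meta-learners

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, $c,C>0$ are universal constants, and $C_\epsilon$ depends only on $\epsilon$. Function classes satisfy the usual measurability conditions.

### 2.1 Ingredients

**Training task set.** A task $\mu$ is a distribution on $\mathcal X\times\{0,1\}$. Tasks $\mu_1,\dots,\mu_T$ are drawn independently from an unknown environment $\eta$. Each supplies a support set of $m$ and a query set of $n$ independent examples. A new task $\mu\sim\eta$ supplies only its support set.

**Meta-learners and learners.** The class $\mathcal H$ consists of maps $h:\mathcal X\to\Psi$, and $\mathcal F$ consists of maps $f:\Psi\to\{0,1\}$.

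**Performance measure.** Let $L_\mu(g)=\mu\{g(x)\ne y\}$, and put
$$\phi_\mu(h)=\inf_{f\in\mathcal F}L_\mu(f\circ h),\qquad R(h)=\mathbb E_{\mu\sim\eta}\phi_\mu(h),\qquad R^*=\inf_{h\in\mathcal H}R(h).$$
Every procedure is compared with $R^*$, the risk of the best fixed meta-learner.

### 2.2 Ways to Transfer

A **conditioned** procedure sees the training data and the new support set, and then returns $\hat h\in\mathcal H$ and $\hat f\in\mathcal F$. Its excess risk is $\mathbb E L_\mu(\hat f\circ\hat h)-R^*$.

A **$K$-library** procedure sees only the training data and returns a set $\mathcal L\subseteq\mathcal H$ of at most $K$ meta-learners. Its excess risk is $\mathbb E\min_{h\in\mathcal L}\phi_\mu(h)-R^*$. The best member and the best learner for the new task are thus granted for free. A **fixed** procedure is the case $K=1$.

Procedures may be randomized, and expectations include all randomness.

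### 2.3 Proposed Method

We keep a distribution over multi-task solutions. Each solution produces a binary matrix of predictions, with one row per task and one column for each of $m$ random inputs. Our meta-regularizer rewards the entropy of this matrix. The entropy is bounded in terms of $\mathcal F$ alone, yet it controls how much a support set of size $m$ must still teach us.

## 3. Learning Theory

### 3.1 Preliminaries

**Assumption 1.** All tasks have the same input distribution $P$, which is unknown.

Label distributions are unrestricted. We use two counts, each replaced by 2 if it is smaller.

- $\Pi$ is the largest number of labelings of $nT$ points $(t,x)\in[T]\times\mathcal X$ by functions $(t,x)\mapsto f_t(h(x))$, with $f_t\in\mathcal F$ and $h\in\mathcal H$. This is the usual multi-task growth function.
- $\Gamma=\Gamma(T,m)$ is the number of matrices $(f_t(\psi_j))_{t\le T,\,j\le m}$ with $f_t\in\mathcal F$ and $\psi_j\in\Psi$. It does not involve $\mathcal H$.

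Let $T\ge2$ and $N=\lfloor T/2\rfloor$, and set
$$\epsilon_1=\sqrt{\frac{\log\Pi}{nN}},\qquad \epsilon_2=\sqrt{\frac{\log\Gamma}{mN}},\qquad \lambda=\frac1{n\epsilon_1},\qquad \beta=m\epsilon_2 .$$
For a distribution $Q$ on a finite set and a function $G$ on that set, define the soft minimum
$$\Lambda_\beta(Q,G)=-\beta^{-1}\log\mathbb E_Q e^{-\beta G}.$$
We write $\mathsf H_Q$ for Shannon entropy under $Q$.

### 3.2 Meta-Training Stage: Learning a Prior

For $\theta=(f_1,\dots,f_N,h)$, write $\theta_t=f_t\circ h$. For $u\in\mathcal X^m$, let $\theta(u)$ be the matrix $(\theta_t(u_j))_{t,j}$. Let $\hat L_t$ be the empirical error on the query set of task $t$.

> **Algorithm 1 (Meta-training).**
> 1. Let $x_{t1},\dots,x_{tn}$ be the query inputs of task $N+t$, for $t\in[N]$. Let $\hat P$ be the empirical distribution of this pool of $nN$ inputs.
> 2. Let $\Theta\subseteq\mathcal F^N\times\mathcal H$ contain one $\theta$ for each attainable array $(\theta_t(x_{ti}))_{t,i}$.
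> 3. Draw $t$ uniformly from $[N]$. Let $Q_t$ be the distribution on $\Theta$ that minimizes
> $$\sum_{s<t}\mathbb E_Q\hat L_s(\theta_s)-\lambda\,\mathsf H_Q(\theta)-\beta^{-1}\,\mathbb E_{u\sim\hat P^m}\mathsf H_Q(\theta(u)).$$
> 4. Return the law $\rho$ of $(f_t,h)$ under $Q_t$.

Below we regard $L_\mu$ as a function of the pair $(f,h)$.

**Theorem 1.** *Under Assumption 1, for a new task $\mu\sim\eta$,*
$$\mathbb E\,\Lambda_\beta(\rho,L_\mu)\le R^*+C(\epsilon_1+\epsilon_2).$$

A typical draw from $\rho$ may be poor on the new task. The theorem says that good pairs have enough mass to be found from the support set.

### 3.3 Meta-Test Stage: Conditioning on the New Task

> **Algorithm 2 (Meta-test).** Let $\hat L$ be the empirical error on the new support set. Draw $(\hat f,\hat h)$ with probability proportional to $\rho(f,h)\,e^{-\beta\hat L(f\circ h)}$.

**Theorem 2.** *Under Assumption 1,*
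$$\mathbb E L_\mu(\hat f\circ\hat h)-R^*\le C\left(\sqrt{\frac{\log\Pi}{nT}}+\sqrt{\frac{\log\Gamma(T,m)}{mT}}\right).$$

The first term is the cost of learning the training tasks themselves. If $\mathcal F\circ\mathcal H$ has VC dimension $V$, then $\log\Pi\le VT\log(n+1)$, so this term vanishes as $n$ grows. The second term is the whole cost of passing to a new task.

### 3.4 Remarks

**What is conditioned.** Algorithm 2 is a hyper-parameter prediction function: it maps a support set to a member of $\mathcal H$. It never leaves $\mathcal H$ or $\mathcal F$. Its only extra freedom is to choose $\hat h$ after seeing the task.

**Task complexity.** Fix $\mathcal F$, and call $\mathcal H$ admissible if $\mathcal F\circ\mathcal H$ has finite VC dimension. Let $T_K(\epsilon)$ be the least $T$ with the following property. For every input space and every admissible $\mathcal H$, there are a query size $n$ and a $K$-library procedure with excess risk at most $\epsilon$ in all environments satisfying Assumption 1.

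Define $T_{\rm cond}(\epsilon)$ in the same way for conditioned procedures, with the support size $m$ chosen before $\mathcal H$. This order prevents the new task from being learned from scratch.

## 4. Related Works

**Statistical learning to learn.** Baxter (2000) and Maurer et al. (2016) bound the excess risk of a fixed meta-learner with a term of order $\sqrt{C(\mathcal H)/T}$. Alon et al. (2024) describe the realizable rates for finite families, with constants that depend on the family.

The closest work is Aliakbarpour et al. (2024), on halfspaces over linear representations $\mathbb R^{d_0}\to\mathbb R^d$. They give a proper learner using $\tilde O(d_0d^2/\epsilon^4)$ tasks and an improper one using $O(d_0)$ tasks. They allow task-dependent inputs and use few examples per task. Under Assumption 1 and with larger query sets, we remove $d_0$ from both bounds and prove matching lower bounds. Our lower bound also shows that their product $d_0d^2$ is optimal, up to logarithms, when $d_0=2d$.

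**Task diversity.** Tripuraneni et al. (2020), Du et al. (2021) and Shu et al. (2023) obtain rates in $nT$ from diversity assumptions. Xu and Tewari (2021) show that diversity can take exponentially many tasks for ReLU learners. Diversity can cover a worst-case new task, whereas our new task is drawn from the environment. A common input distribution is also assumed by Tripuraneni et al. and by Xu and Tewari.

**Conditional meta learning.** Denevi et al. (2020, 2022) prove benefits of conditioning in heterogeneous environments, such as clustered ones. Chua et al. (2021) separate fine-tuning from a frozen representation when the representation is only approximately shared. Our separation concerns the number of tasks, and it holds when one representation is optimal for every task.

**Techniques.** Algorithm 1 is an instance of follow-the-regularized-leader (Shalev-Shwartz, 2012), and Algorithm 2 is a Gibbs posterior (Catoni, 2007). Alquier et al. (2017) use exponential weights over representations. Srebro et al. (2004) count low-rank sign matrices for matrix completion. Kremer et al. (1999) bound VC dimension by the length of a randomized sketch, an idea behind our upper bound for fixed procedures.

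Our main lower bound draws on four ideas: the Merlin–Arthur protocol for the index problem (Chakrabarti et al., 2009), the encoding of linear equations by halfspaces (Arora et al., 1997), secret sharing (Shamir, 1979), and expander codes (Sipser and Spielman, 1996).

## 5. Application I: Few-shot Classification with Linear Learners

### 5.1 Basic Setting

Let $\Psi=\mathbb R^d$ and $\mathcal F=\{\psi\mapsto\mathbf 1[\langle w,\psi\rangle>0]:w\in\mathbb R^d\}$. Let $\mathcal H_{\rm lin}$ be the class of all linear maps $\mathbb R^{d_0}\to\mathbb R^d$. Warren's bound (Appendix A) gives
$$\log\Gamma(T,m)\le d(T+m)\log\big(16e(1+\min\{T,m\}/d)\big).\tag{1}$$
For $\mathcal H_{\rm lin}$ it also gives $\log\Pi\le d(d_0+T)\log(16en)$. For $n\ge m$, the excess risk in Theorem 2 is therefore
$$\tilde O\Big(\sqrt{d_0d/(nT)}+\sqrt{d/m}+\sqrt{d/T}\Big).$$

### 5.2 Theoretical Analysis

The following is our main result.

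**Theorem 3.** *There are constants $\epsilon_0>0$ and $d_*$ such that the following hold for all $\epsilon\le\epsilon_0$ and $d\ge d_*$.*

*(a) Conditioned procedures satisfy*
$$\frac{c\,d}{\epsilon^2}\le T_{\rm cond}(\epsilon)\le\frac{C\,d\log(1/\epsilon)}{\epsilon^2}.$$
*The upper bound uses support size $m=O(d\epsilon^{-2}\log(1/\epsilon))$. For each $m$, the lower bound holds for $\mathcal H_{\rm lin}$ with $d_0$ large enough.*

*(b) Fixed procedures satisfy*
$$\frac{c\,d^3}{\epsilon^2\log^3d}\le T_1(\epsilon)\le\frac{C\,d^3\log^4(1/\epsilon)}{\epsilon^2}.$$
*The lower bound holds for $\mathcal H_{\rm lin}$ with any $d_0\ge2d$. Multi-task empirical risk minimization attains the upper bound.*

*(c) If $\log(2K)\le c\,d/\log d$, then*
$$\frac{c\,d^3}{\log(2K)\log^3d}\le T_K(\epsilon)\le\frac{C_\epsilon\,d^3}{\log(2K)}.$$
*If $\log K\ge C_\epsilon d$, then $d/2\le T_K(\epsilon)\le C_\epsilon d$.*

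*All lower bounds hold even if $P$ and the training tasks are known exactly.*

A support set of size $\Omega(d/\epsilon^2)$ is needed even when the best representation is given. So conditioning saves a factor $\tilde\Theta(d^2)$ in tasks at almost no cost in support size. For constant $\epsilon$, the lower bounds in (b) and (c) hold in environments where one $h$ is optimal for every task.

The exponent 3 arises as follows. A $d$-dimensional subspace has about $d^2$ real parameters, and we store about $d$ bits in each of them. A task asserts the value of one stored bit. The classifier's weight vector acts as a proof of that assertion, and the classification error checks the proof. A fixed representation must commit to all $d^3$ bits in advance, while each training task concerns only one of them.

## 6. Application II: Few-shot Classification with General Learners

The dual VC dimension $d^*$ of $\mathcal F$ is the largest $k$ for which some $f_1,\dots,f_k\in\mathcal F$ take all $2^k$ joint values on $\Psi$.

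**Theorem 4.** *For every $\mathcal F$ with $1\le d^*<\infty$ and every $\epsilon\le\epsilon_0$,*
$$c\,d^*/\epsilon^2\le T_{\rm cond}(\epsilon)\le C\,d^*\log(1/\epsilon)/\epsilon^2 .$$

At this level of generality the support size may be large, but it depends only on $d^*$ and $\epsilon$. The gap to fixed procedures can be exponential, even when they may leave $\mathcal H$.

**Proposition 5.** *For every $k\ge6$ there are finite classes $\mathcal H,\mathcal F$ with the following properties.*

*(i) Algorithms 1 and 2 reach excess risk $\epsilon$ with $T=m=\tilde O(k/\epsilon^2)$ and $n$ large.*

*(ii) Every procedure that uses $T\le2^{k-6}$ tasks to output one map $\mathcal X\to\Psi$, in $\mathcal H$ or not, has excess risk at least $1/16$ in some environment with $R^*=0$.*

## 7. Conclusion

Predicting the hyper-parameter from the task reduces the number of training tasks, even when all tasks have the same best hyper-parameter. For linear learners the reduction is from $d^3$ to $d$.

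These results are statistical: Algorithm 1 solves a convex program of exponential size. The cubic lower bound concerns the 0–1 loss and selection within $\mathcal H$. It uses noisy labels, high-precision parameters and inputs on the decision boundary. It remains open whether it survives a margin condition, or holds for fixed representations outside $\mathcal H$.

## Appendix A. Theoretical Tools

Facts (A1)–(A4) are standard; see Boucheron et al. (2013).

**(A1)** We have $\Lambda_\beta(Q,G)=\min_V\{\mathbb E_VG+\beta^{-1}\mathrm{KL}(V\|Q)\}$, attained at $V\propto Qe^{-\beta G}$. Hence $\Lambda_\beta$ is concave in $G$ and 1-Lipschitz for the sup norm.

**(A2)** Let $Z$ be a function of $m$ independent variables that changes by at most $1/m$ when one of them changes. Then $\mathbb Ee^{\gamma(Z-\mathbb EZ)}\le e^{\gamma^2/(8m)}$ for all real $\gamma$. In particular, a uniform string in $\{0,1\}^s$ lies within relative Hamming distance $1/4$ of a given string with probability at most $e^{-s/8}$.

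**(A3)** For $M\ge2$ vectors $v$ in the Euclidean unit ball and a uniform sign vector $\varsigma$, we have $\mathbb E\max_v\langle\varsigma,v\rangle^2\le C\log M$. Suppose a class of $[0,1]$-valued functions has at most $M$ value vectors on any $k$ points. By symmetrization, for independent $x_1,\dots,x_k$,
$$\mathbb E\sup_g\Big(\frac1k\sum_i\big(g(x_i)-\mathbb Eg(x_i)\big)\Big)^2\le\frac{C\log M}{k}.$$

**(A4)** A class of VC dimension at most $d$ has at most $(k+1)^d$ labelings on $k$ points, and at most $(ek/d)^d$ if $k\ge d$.

**(A5)** (Warren, 1968; Goldberg and Jerrum, 1995.) A list of $k$ polynomials of degree at most $\Delta$ in $v$ real variables has at most $(8e\Delta\max\{1,k/v\})^v$ sign vectors in $\{-,0,+\}^k$.

**(A6)** A uniform bit is observed through $T$ independent trials. With probability $1/M$, a trial shows a noisy copy of the bit, correct with probability $(1+\gamma)/2$. Otherwise it shows nothing about the bit. If $T\le M/(2\gamma^2)$, every estimator errs with probability at least $1/16$.

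To see this, note that the Hellinger affinity of the two observation laws is at least $(1-\gamma^2/M)^T\ge1/2$. By Le Cam's inequality, the error is at least a quarter of its square.

## Appendix B. Proof of Theorem 1

**Lemma 6.** *Let $\Theta$ be finite, let $\lambda,\beta>0$, and let $u\sim\nu^m$ for a finitely supported $\nu$. Suppose $\tau(\theta,u)$ takes at most $\Gamma$ values for each fixed $u$. Given $\hat G_1,\dots,\hat G_N:\Theta\to\mathbb R$, let $Q_t$ minimize*
$$J_t(Q)=\sum_{s<t}\mathbb E_Q\hat G_s-\lambda\mathsf H_Q(\theta)-\beta^{-1}\mathbb E_u\mathsf H_Q(\tau(\theta,u)).$$
*Suppose $G_t(\theta,u)$ depends on $\theta$ only through $\tau(\theta,u)$, and changes by at most $1/m$ when one coordinate of $u$ changes. Put $\bar G_t=\mathbb E_uG_t$. Then*
$$\sum_{t\le N}\Lambda_\beta(Q_t,\bar G_t)\le\min_\theta\sum_{t\le N}\hat G_t(\theta)+\lambda\log|\Theta|+\frac{\log\Gamma}{\beta}+\frac{N\beta}{8m}+\sum_{t\le N}\lambda\log\mathbb E_{Q_t}e^{(\bar G_t-\hat G_t)/\lambda}.$$

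*Proof.* The function $J_t$ is strictly convex. Its minimizer has full support, because $-\mathsf H_Q(\theta)$ has slope $-\infty$ on leaving the boundary and the other terms are convex. Let $Q^u$ be the law of $\tau(\theta,u)$ under $Q$, and put
$$\mathcal D_t(Q)=\lambda\,\mathrm{KL}(Q\|Q_t)+\beta^{-1}\mathbb E_u\mathrm{KL}(Q^u\|Q_t^u).$$
The difference $J_t-\mathcal D_t$ is linear in $Q$. Both functions are smooth and minimal at the interior point $Q_t$, so the difference is constant. Thus $J_t(Q)=J_t(Q_t)+\mathcal D_t(Q)$, and
$$J_{t+1}(Q_{t+1})-J_t(Q_t)=\mathbb E_{Q_{t+1}}\hat G_t+\mathcal D_t(Q_{t+1}).$$
Sum over $t$, and bound $J_{N+1}(Q_{N+1})$ by the value of $J_{N+1}$ at a point mass:
$$\sum_t\big[\mathbb E_{Q_{t+1}}\hat G_t+\mathcal D_t(Q_{t+1})\big]\le\min_\theta\sum_t\hat G_t(\theta)+\lambda\log|\Theta|+\beta^{-1}\log\Gamma.\tag{2}$$

By Jensen's inequality and (A2),
$$\mathbb E_u\log\mathbb E_{Q_t}e^{-\beta G_t(\cdot,u)}\le\log\mathbb E_{Q_t}e^{-\beta\bar G_t}+\beta^2/(8m).$$
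For each fixed $u$, apply (A1) on the set of values of $\tau(\cdot,u)$. Together these give
$$\Lambda_\beta(Q_t,\bar G_t)-\frac{\beta}{8m}\le\mathbb E_u\Lambda_\beta(Q_t,G_t(\cdot,u))\le\mathbb E_{Q_{t+1}}\bar G_t+\beta^{-1}\mathbb E_u\mathrm{KL}(Q_{t+1}^u\|Q_t^u).$$
The right side equals the $t$-th summand of (2) plus
$$\mathbb E_{Q_{t+1}}(\bar G_t-\hat G_t)-\lambda\,\mathrm{KL}(Q_{t+1}\|Q_t).$$
By (A1), this last quantity is at most $\lambda\log\mathbb E_{Q_t}e^{(\bar G_t-\hat G_t)/\lambda}$. ∎

*Proof of Theorem 1.* Let $\ell_t(\hat y,x)=\mu_t(y\ne\hat y\mid x)$ and $L_t(\theta)=L_{\mu_t}(\theta_t)$. Apply Lemma 6 with $\nu=\hat P$ and
$$\tau(\theta,u)=\theta(u),\qquad \hat G_t(\theta)=\hat L_t(\theta_t),\qquad G_t(\theta,u)=\frac1m\sum_j\ell_t(\theta_t(u_j),u_j).$$

The pool is an i.i.d. sample from $P$, independent of $\mu_1,\dots,\mu_N$. The class $\mathcal F\circ\mathcal H$ has at most $\Pi$ labelings on it. So (A3) gives
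$$\mathbb E\sup_{g\in\mathcal F\circ\mathcal H}\big|\mathbb E_{x\sim\hat P}\,\ell_t(g(x),x)-L_{\mu_t}(g)\big|\le C\epsilon_1.\tag{3}$$
We may therefore replace $\bar G_t$ by $L_t$ on both sides of Lemma 6, at an expected cost of $C\epsilon_1$ for each $t$.

Given $\mu_t$, the query set of task $t$ is independent of $Q_t$. Jensen's inequality and (A2) yield
$$\mathbb E\,\lambda\log\mathbb E_{Q_t}e^{(L_t-\hat G_t)/\lambda}\le\frac1{8\lambda n}=\frac{\epsilon_1}8 .$$

Every $\theta^\circ\in\mathcal F^N\times\mathcal H$ has a representative $\theta\in\Theta$ that agrees with it at all the points $(t,x_{ti})$. The disagreement indicators have at most $\Pi^2$ labelings, so (A3) gives
$$\mathbb E\sup_{\theta^\circ}\frac1N\sum_tP(\theta_t\ne\theta^\circ_t)\le C\epsilon_1 .$$
Taking the expectation over the first $N$ query sets first, we obtain
$$\mathbb E\min_\Theta\frac1N\sum_t\hat G_t\le\mathbb E\min_\Theta\frac1N\sum_tL_t\le\mathbb E\inf_h\frac1N\sum_t\phi_{\mu_t}(h)+C\epsilon_1\le R^*+C\epsilon_1 .$$

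After division by $N$, the remaining three terms of Lemma 6 are at most $\epsilon_1$, $\epsilon_2$ and $\epsilon_2/8$. Finally, $\mu_t$ is independent of $Q_t$ and has the law of a new task. Hence $\mathbb E\Lambda_\beta(\rho,L_\mu)=N^{-1}\sum_t\mathbb E\Lambda_\beta(Q_t,L_t)$. ∎

## Appendix C. Proof of Theorem 2

Condition on $\rho$ and $\mu$, and let $V\propto\rho e^{-\beta\hat L}$. Two applications of (A1) give
$$\mathbb E_VL_\mu\le\Lambda_\beta(\rho,\hat L)+\beta^{-1}\log\mathbb E_\rho e^{\beta(L_\mu-\hat L)}.$$
Average over the support set. By concavity, the first term has mean at most $\Lambda_\beta(\rho,L_\mu)$. By Jensen's inequality and (A2), the second has mean at most $\beta/(8m)=\epsilon_2/8$. Now apply Theorem 1. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 3

Part (a) follows from Theorem 2 and (1), with $T=m=\lceil Cd\epsilon^{-2}\log(1/\epsilon)\rceil$ and $n$ large.

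For the other parts, define the *type* of $h$ on $u\in\mathcal X^k$ to be the set of labelings of $u$ by $\mathcal F\circ h$. The type is determined by the signs of all square minors of the $k\times d$ matrix with rows $h(u_i)$. Indeed, these signs determine the rank and chirotope of the configuration, and hence its covectors (Björner et al., 1999, Chapter 3).

There are at most $\binom{k+d}{d}$ minors, each of degree at most $d$ in $kd$ variables. For $k\ge d$, (A5) gives
$$\log(\text{number of types on }k\text{ points})\le Ckd^2\log(2k/d).\tag{4}$$
With $\ell_t$ as in Appendix B, put
$$G_t(h,u)=\min_{f\in\mathcal F}\frac1k\sum_{i\le k}\ell_t\big(f(h(u_i)),u_i\big).\tag{5}$$
This depends on $h$ only through its type on $u$.

### D.1 Fixed Procedures

Write $\phi(h)=(\phi_{\mu_t}(h))_{t\le T}$. By symmetrization,
$$\mathbb E\sup_h\Big|R(h)-\frac1T\sum_t\phi_{\mu_t}(h)\Big|\le\frac2T\,\mathbb E\sup_h|\langle\varsigma,\phi(h)\rangle| .\tag{6}$$
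Condition on the tasks. For each sign vector $\varsigma$, choose $h_\varsigma$ that attains the supremum up to an arbitrarily small error. Draw $u_1,u_2,\dots$ from $P$, independently of $\varsigma$. For $j\ge0$, let $\phi^j(h)\in\mathbb R^T$ be the vector (5) computed on the first $d2^j$ points. Put $\phi^{-1}=0$ and $v^j=\phi^j-\phi^{j-1}$.

Since $h_\varsigma$ is independent of the $u_i$, (A3) and (A4) give
$$\mathbb E\|\phi^j(h_\varsigma)-\phi(h_\varsigma)\|^2\le CT(j+1)2^{-j}.$$
A bound of the same form follows for $\mathbb E\|v^j(h_\varsigma)\|^2$.

Given the $u_i$, the vector $v^j(h)$ takes at most $\exp(Cd^32^j(j+1))$ values, by (4). Apply (A3) to the normalized nonzero values and use Cauchy–Schwarz:
$$\mathbb E|\langle\varsigma,v^j(h_\varsigma)\rangle|\le C\sqrt{T(j+1)2^{-j}}\,\sqrt{d^32^j(j+1)}=C(j+1)\sqrt{d^3T}.$$
Summing over $j\le J$ and adding the remainder $\phi-\phi^J$ bounds (6) by
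$$C(J+1)^2\sqrt{d^3/T}+C\sqrt{(J+1)2^{-J}}.$$
For a suitable $J=O(\log(1/\epsilon))$ and $T\ge Cd^3\epsilon^{-2}\log^4(1/\epsilon)$, this is at most $\epsilon/4$.

Admissibility gives $\mathbb E\sup_h|\min_f\hat L_t(f\circ h)-\phi_{\mu_t}(h)|\le\epsilon/4$ for large $n$. So the minimizer of $\sum_t\min_f\hat L_t(f\circ h)$ has excess risk at most $\epsilon$. ∎

### D.2 Libraries

It suffices to obtain excess risk $C\epsilon$. Let $G$ take values in $[0,1]$, let $\beta\ge1$, and let $K\ge2e^\beta/\epsilon^2$. For independent $\theta^1,\dots,\theta^K\sim Q$, we claim that
$$\mathbb E\min_kG(\theta^k)\le\Lambda_\beta(Q,G)+2\epsilon.\tag{7}$$
Write $\Lambda=\Lambda_\beta(Q,G)$ and $q=Q(G\le\Lambda+\epsilon)$. Then $e^{-\beta\Lambda}\le q+e^{-\beta(\Lambda+\epsilon)}$, so $q\ge e^{-\beta}\epsilon/2$. All $K$ draws miss this event with probability at most $e^{-1/\epsilon}\le\epsilon$, which proves (7).

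*Large libraries.* Run Algorithm 1 with the parameters of part (a), for which $1\le\beta\le C_\epsilon d$. Return the meta-learners from $K$ draws of $\rho$. Theorem 1 and (7) give the claim.

*Small libraries.* If $K\le4e^2/\epsilon^4$, use part (b). Otherwise put $\beta=\frac12\log K\le d$, so that (7) applies. Let $\Theta\subseteq\mathcal H$ contain one representative of each type on the pool. Apply Lemma 6 with $\nu=\hat P$, with $\tau(h,u)$ the type, with $G_t$ as in (5), and with $\hat G_t(h)=\min_f\hat L_t(f\circ h)$.

Choose $m=C_\epsilon d$ and $n$ large. By (A3), (A4) and (3), both $\bar G_t$ and $\hat G_t$ are within $\epsilon$ of $\phi_{\mu_t}$ in expected sup norm over $\mathcal H$. We also have $\beta/(8m)\le\epsilon$. Every $h$ has the same $\bar G_t$ as its representative. The last sum in Lemma 6 is at most $\sum_t\|\bar G_t-\hat G_t\|_\infty$.

Take $\lambda$ so small that $\lambda\log|\Theta|\le\epsilon$. Then (4) gives
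$$\frac1N\sum_t\mathbb E\Lambda_\beta(Q_t,\phi_{\mu_t})\le R^*+C\epsilon+\frac{C_\epsilon d^3}{\beta N}.$$
Return $K$ draws from $Q_t$ for a uniform $t$. By (7), $N=C_\epsilon d^3/\log K$ suffices. ∎

## Appendix E. Proof of the Lower Bounds in Theorem 3

Throughout, the procedure is told the training tasks exactly. Each argument bounds the excess risk averaged over a random environment, so some environment attains the bound. We write $\operatorname{dist}$ for relative Hamming distance.

### E.1 Conditioned Procedures and Large Libraries

Let $P$ be uniform on the standard basis of $\mathbb R^M$, which we identify with $[M]$. Draw $\sigma\in\{0,1\}^{d\times M}$ uniformly, and let $h_\sigma(x)$ be column $x$ of $\sigma$. To draw a task, pick $i\in[d]$ uniformly. Label each $x$ by $\sigma_{ix}$, flipped with probability $(1-\gamma)/2$. The flips are independent and are drawn once per task. The coordinate classifiers show that $R^*\le(1-\gamma)/2$.

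Let $T\le d/(2\gamma^2)$. With probability at least $1-m/M$, the test input $x$ is absent from the support set. Its label is then a fresh noisy copy of $\sigma_{ix}$. By (A6), the error on this event is at least $(1-\gamma)/2+\gamma/16$. For $M\ge16m/\gamma$, the excess risk is at least
$$\gamma/16-m/(2M)\ge\gamma/32 .$$
Taking $\gamma=64\epsilon$ proves (a).

For libraries, take $\gamma=1$ and $T\le d/2$. With probability at least $1/2$ the new index $i$ is unseen, so its labeling is uniform and independent of the library. The library offers at most $K(M+1)^d$ labelings. For large $M$, (A2) shows that with probability at least $1/2$ they all have error above $1/4$. The excess risk is at least $1/16$, so $T_K\ge d/2$ for every $K$.

### E.2 Classification Error as a System of Linear Tests

Let $D=\lfloor cd/\log d\rfloor$. We work with inputs in $\mathbb R^{d+D}$, padded with zeros to dimension $d_0$. A linear representation makes available exactly the classifiers $\mathbf 1[\langle w,x\rangle>0]$ with $w$ in some subspace $W\subseteq\mathbb R^{d+D}$ of dimension at most $d$. We identify the representation with $W$, and single out one coordinate $w_0$.

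A *test* is a linear subspace $E$, and $w$ passes it if $w\in E$. Fix a finite list of tests with weights $\mathrm{wt}(E)$ summing to at most 1. A task $\mu$ is specified by the tests that it *demands*. Its examples are drawn as follows.

- With probability $1/2$, $x$ is standard Gaussian on the $w_0$-axis and $y=1$.
- With probability $\mathrm{wt}(E)/2$, $x$ is standard Gaussian on $E^\perp$. The label is $0$ if $E$ is demanded, and a fair coin otherwise.
- With the remaining probability, $x=0$ and $y$ is a fair coin.

All these tasks have the same input distribution. On $E^\perp$, the classifier $w$ always predicts 0 if $w\in E$, and otherwise predicts 1 with probability $1/2$. Let $\mathrm{cost}_\mu(w)$ be the total weight of the demanded tests that $w$ fails. The error of $w$ is then
$$\mathrm{const}_\mu+\tfrac14\big(\mathbf 1[w_0=0]+\mathrm{cost}_\mu(w)\big).$$
It follows that
$$\phi_\mu(W)=\mathrm{const}_\mu+\tfrac14\mathrm{cost}_\mu(W),\qquad \mathrm{cost}_\mu(W):=\min_{w\in W,\ w_0=1}\mathrm{cost}_\mu(w),\tag{8}$$
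where the minimum over an empty set is 1.

### E.3 Storing D Bits in One Real Number

**Lemma 7.** *There are $A\in\mathbb Z^{D\times16D}$, $a\in\mathbb Z^D$ and a set $I$ of $D$ coordinates with the following properties.*

*(i) Every vector in $\{0,1\}^I$ extends to some $b\in\{0,1\}^{16D}$ with $Ab=a$.*

*(ii) The set $\mathcal N$ of real solutions of $Ab=a$ with at most $2^{-9}D$ coordinates outside $\{0,1\}$ is finite.*

*Proof.* Let each column of $A$ be a sum of 8 independent uniform basis vectors of $\mathbb R^D$. If some $k$ columns touch at most $4k$ rows, then at least $4k$ of their $8k$ choices repeat an earlier one. The probability that this happens for some set of $k\le2^{-9}D$ columns is at most
$$\sum_k\binom{16D}{k}2^{8k}\Big(\frac{8k}{D}\Big)^{4k}\le\sum_k\Big(e\,2^{24}\frac{k^3}{D^3}\Big)^k\le\sum_{k\ge1}(e/8)^k<1 .$$
Fix an $A$ for which it does not happen. Every nonempty set of at most $2^{-9}D$ columns then touches some row exactly once. Such a set cannot be minimally dependent, so all such sets are linearly independent. A member of $\mathcal N$ is therefore determined by the positions and values of its Boolean coordinates. This proves (ii) for every $a$.

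The row sums of $A$ average 128, so by the AM–GM inequality $Ab$ takes at most $129^D$ values on Boolean vectors. Some value $a$ has at least $(2^{16}/129)^D>(16e)^D$ Boolean preimages. By (A4), these preimages shatter a set of $D$ coordinates. ∎

Since $\mathcal N$ is finite, we can fix $\alpha\in\mathbb R^{16D}$ such that $b\mapsto\langle\alpha,b\rangle$ is injective on $\mathcal N$.

### E.4 Tasks That Read the Stored Bits

Fix $1\le s\le D$. Put $D'=\lfloor D/s\rfloor$, and choose disjoint sets $I_1,\dots,I_{D'}\subseteq I$ of size $s$. Let $B=4\lceil4\log D\rceil$. By (A2) and a union bound, there is a code $\chi:[D]\to\{0,1\}^B$ in which distinct words differ in at least $B/4$ positions.

Write $w=(\pi,z,\omega)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^{d-D}$. The block $\omega$ contains:

- the coordinate $w_0$ and vectors $b\in\mathbb R^{16D}$ and $v\in\mathbb R^s$;
- the coefficients of real polynomials $p_1,\dots,p_D$ of degree at most $3B/4$;
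- the coefficients of $\mathbb R^s$-valued polynomials $q_1,\dots,q_{D'}$ of degree at most $3B/4$;
- unused coordinates.

These fit if $19D+2BD\le d$, which holds when the constant in $D$ is small.

A *data task* is a tuple $(i,j,l,\kappa)\in[D]^2\times[D']\times\{0,1\}^s$. Every data task demands the following test, of weight $1/8$:
$$\sum_{i'}\pi_{i'}=w_0,\quad Ab=w_0a,\quad p_{j'}(0)=z_{j'}-\langle\alpha,b\rangle\ \ \forall j',\quad q_{l'}(0)=b_{I_{l'}}-v\ \ \forall l'.\tag{9}$$
There are five further groups of tests, indexed by a position $r$ and a bit $e\in\{0,1\}$.

| Group | Range of $r$ | Test $(r,e)$ | Weight | Demanded when |
|---|---|---|---|---|
| 1 | $[B]$ | $\pi_{i'}=0$ for all $i'$ with $\chi_r(i')=e$ | $1/(16B)$ | $e\ne\chi_r(i)$ |
| 2 | $[B]$ | $p_{j'}(r)=0$ for all $j'$ with $\chi_r(j')=e$ | $1/(16B)$ | $e=\chi_r(j)$ |
| 3 | $[B]$ | $q_{l'}(r)=0$ for all $l'$ with $\chi_r(l')=e$ | $1/(16B)$ | $e=\chi_r(l)$ |
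| 4 | $[16D]$ | $b_r=e\,w_0$ | $1/(256D)$ | always |
| 5 | $[s]$ | $v_r=e\,w_0$ | $\delta/s$ | $e=\kappa_r$ |

Here $\delta=2^{-17}$, so the total weight so far is $5/8+2\delta$. When $w_0=1$, group 4 costs $1/16$, plus $1/(256D)$ for each non-Boolean coordinate of $b$. Every subspace therefore has cost at least $1/16$ on every data task.

For $\xi\in\mathbb R^{D\times D}$, let $W_\xi=\{w:z=\xi^{\mathsf T}\pi\}$. This subspace has dimension $d$.

**Lemma 8.** *Suppose $w\in W_\xi$ has $w_0=1$ and cost below $1/16+\delta$ on the task $(i,j,l,\kappa)$. Then $b\in\mathcal N$, $\langle\alpha,b\rangle=\xi_{ij}$ and $v=b_{I_l}$.*

*Proof.* The cost bound forces $w$ to pass (9). It also forces fewer than $2^{-9}D$ non-Boolean coordinates in $b$, so $b\in\mathcal N$. In each of groups 1–3, fewer than $B/4$ demanded tests fail.

For $i'\ne i$, at least $B/4$ demanded tests in group 1 require $\pi_{i'}=0$. Hence $\pi_{i'}=0$. By (9), $\pi$ is the $i$-th basis vector, and so $z_j=\xi_{ij}$.

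By groups 2 and 3, the polynomials $p_j$ and $q_l$ each have more than $3B/4$ zeros, so they vanish identically. Evaluating them at 0 in (9) gives the last two claims. ∎

Let $\sigma=(\sigma_{ijl})$ be an array of strings in $\{0,1\}^s$. By Lemma 7(i), there are Boolean vectors $b^{ij}$ with $Ab^{ij}=a$ and $b^{ij}_{I_l}=\sigma_{ijl}$ for all $l$. Let $W^\sigma$ be the subspace $W_\xi$ with $\xi_{ij}=\langle\alpha,b^{ij}\rangle$.

**Lemma 9.** *On the task $(i,j,l,\kappa)$,*
$$\mathrm{cost}(W^\sigma)=\tfrac1{16}+\delta\operatorname{dist}(\kappa,\sigma_{ijl}).$$

*Proof.* For the upper bound, let $w_0=1$ and let $\pi$ be the $i$-th basis vector. Put $z=\xi^{\mathsf T}\pi$, $b=b^{ij}$, $v=\sigma_{ijl}$, $p_j=0$ and $q_l=0$.

For $j'\ne j$, the demanded tests require $p_{j'}$ to vanish at the positions where $\chi(j')$ and $\chi(j)$ agree. There are at most $3B/4$ such positions. So $p_{j'}$ can vanish there and also take the value at 0 that (9) prescribes. The same holds for $q_{l'}$ with $l'\ne l$. Only groups 4 and 5 then contribute, and they give the stated cost.

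For the lower bound, consider any $w\in W^\sigma$ with $w_0=1$ and cost below $1/16+\delta$. Lemma 8 and the choice of $\alpha$ give $b=b^{ij}$ and $v=\sigma_{ijl}$. So groups 4 and 5 contribute the stated cost. ∎

### E.5 Small Libraries

Let $\mathcal H=\{W^\sigma\}$ and $s=\lceil8\log(2K)\rceil$. The hypothesis on $K$ ensures $s\le D$. Draw $\sigma$ uniformly, and let the environment be uniform on the tasks $(i,j,l,\sigma_{ijl})$. The subspace $W^\sigma$ is optimal for each of these tasks.

Suppose $T\le D^2D'/2$. With probability at least $1/2$, the new address $(i,j,l)$ is unseen, and then $\sigma_{ijl}$ is uniform and independent of the library. By (A2), with probability at least $1-Ke^{-s/8}\ge1/2$, it is at distance above $1/4$ from the corresponding string of every library member.

By (8) and Lemma 9, the excess risk is at least $\delta/64$. Since $D^2D'\ge D^3/(2s)$, this proves the first lower bound in (c).

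### E.6 Fixed Procedures over All Linear Representations

Take $s=1$. We add *anchor tasks*, which penalize every subspace that is not of the form $W_\xi$. Consider two pairs $(\Phi,U)$, each a linear map and a subspace of its range:

1. $\Phi(\pi,z,\omega)=(\pi,\omega)$ and $U=\mathbb R^d$;
2. $\Phi$ is the identity and $U=\{(0,0,\omega)\}$.

In both cases $d/2\le\dim U\le d$. For each pair, choose $g_1,\dots,g_{2d}\in U$ with $w_0$-coordinate 1, such that any $\dim U$ of them are linearly independent. For each $S\subseteq[2d]$ of size $\lfloor d/4\rfloor$, add the test
$$\Phi w\in\operatorname{span}\{g_k:k\in S\}.$$
The tests of one pair share weight $1/8$ equally, so the total weight stays below 1. Anchor task $k$ of that pair demands exactly its tests with $k\in S$. Data tasks demand none of these tests.

If $g_k\in\Phi(W)$, anchor $k$ has cost 0. Otherwise, take any $w\in W$ with $w_0=1$. Then $\Phi w$ is not a multiple of $g_k$. It has at most one expansion in $\lfloor d/4\rfloor$ or fewer of the vectors $g_1,\dots,g_{2d}$. If this expansion exists, it uses some index $k'\ne k$. If it does not exist, let $k'\ne k$ be arbitrary.

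In either case, every test with $k\in S$ and $k'\notin S$ fails. For large $d$, these are at least a fraction $1/16$ of the pair's tests. So anchor $k$ has cost at least $1/128$.

Now draw $\sigma$ uniformly. The environment $\eta_\sigma$ gives probability $1/3$ to each anchor family, uniformly within the family. With probability $1/3$ it draws a data task with a uniform address, where $\kappa=\sigma_{ijl}$ with probability $(1+\gamma)/2$.

**Claim.** *For every subspace $W$ of dimension at most $d$, there is an array $\hat\sigma(W)$ such that $R(W)\ge R(W^{\hat\sigma(W)})$ in every environment $\eta_\sigma$.*

Every $W_\xi$ has cost 0 on all anchors. Suppose first that $U\not\subseteq\Phi(W)$ for one of the two pairs. Then $\Phi(W)$ contains fewer than $d$ of that pair's vectors $g_k$. The average cost of $W$ on that family is at least $1/256\ge\delta$. On data tasks, $W$ gains at most $\delta$ over any $W^{\hat\sigma}$. So any $\hat\sigma$ will do.

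Otherwise, the first inclusion and $\dim W\le d$ make $W$ the graph of a linear map $(\pi,\omega)\mapsto z$. The second inclusion shows that this map ignores $\omega$. Hence $W=W_\xi$ for some real matrix $\xi$.

For each $(i,j)$, at most one $b\in\mathcal N$ has $\langle\alpha,b\rangle=\xi_{ij}$. Put $\hat\sigma_{ijl}=b_{I_l}$ if this $b$ exists and $b_{I_l}$ is Boolean, and $\hat\sigma_{ijl}=0$ otherwise. By Lemma 8 and group 5, cost below $1/16+\delta$ on the task $(i,j,l,\kappa)$ forces $\kappa=\hat\sigma_{ijl}$. Comparing with Lemma 9 proves the claim.

Let $\hat W$ be the procedure's output and $\hat\sigma=\hat\sigma(\hat W)$. By the claim, (8) and Lemma 9,
$$R(\hat W)-R^*\ge R(W^{\hat\sigma})-R(W^\sigma)=\frac{\delta\gamma}{12}\operatorname{dist}(\hat\sigma,\sigma).$$
Each training task shows a noisy copy of a given bit of $\sigma$ with probability $1/(3D^3)$. If $T\le3D^3/(2\gamma^2)$, then (A6) gives expected excess risk at least $\delta\gamma/192$. Taking $\gamma=384\epsilon/\delta$ proves (b), with $\epsilon_0=\delta/384$. When $\gamma=1$, the subspace $W^\sigma$ is optimal for every task in the environment. ∎

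## Appendix F. Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* Let $T\ge d^*$. By (A4), any $f_1,\dots,f_T$ produce a set of at most $(eT/d^*)^{d^*}$ possible columns. There are at most $2^{2^T}$ such sets, so
$$\log\Gamma(T,m)\le2^T+md^*\log(eT/d^*).$$
Apply Theorem 2 with $m=2^T$ and $n$ large.

For the lower bound, choose $f_1,\dots,f_{d^*}$ that take all joint values. For each $\sigma$ there is a map $h_\sigma$ with $f_i(h_\sigma(x))=\sigma_{ix}$. Repeat the first argument of Appendix E.1 with the finite class of these maps. ∎

*Proof of Proposition 5.* Let $P$ be uniform on $\mathcal X=\mathbb F_2^k$, and put $q=2^{k-5}$. A *tag* is a list $S$ of $q$ nonzero vectors of $\mathbb F_2^k$. Let $\Psi$ consist of the pairs $(S,z)$ with $z\in\mathbb F_2^k$, and let $\mathcal H$ consist of the maps $h_S(x)=(S,x)$. For each tag $S$ and each entry $v$ of $S$, include the learner
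$$f_{S,v}(S',z)=\mathbf 1[S'=S]\,\langle v,z\rangle .$$

A prediction matrix is determined by its vectors $v$ and $z$ and by which tags coincide. Hence $\Gamma(T,m)\le(2^k(T+1))^{T+m}$, and Theorem 2 gives (i).

For (ii), draw the entries of $S$ independently and uniformly. A task picks a uniform position in $S$, with entry $v$, and labels $x$ by $\langle v,x\rangle$. Then $R^*=0$.

Fix any map $\hat h:\mathcal X\to\Psi$. A learner with error below $1/4$ on a nonzero parity must output 1 with probability above $1/4$. Its tag must therefore have probability above $1/4$ under $\hat h$. This leaves at most 3 tags, and so at most $3q$ learners. By Parseval's identity, each learner has error below $1/4$ on at most 3 parities. Thus $\hat h$ achieves error below $1/4$ on at most $9q\le(2^k-1)/2$ parities.

If $T\le q/2$, the new position is unseen with probability at least $1/2$. Its parity is then uniform and independent of $\hat h$. The expected risk is at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. ∎
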